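# Matching Dynamic Programming in Polynomial Time for Renewable Energy Allocation with Slightly Relaxed Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a renewable supplier that serves any number of consumer classes, each with its own deadline. It buys its shortfall on a spot market and uses a costly backup for requests that reach their deadline. Dynamic programming for this problem has a state space exponential in the largest deadline $D_{max}$. We assume that inputs are bounded and i.i.d., that the supply imbalance has positive variance, and that the spot price has a continuous distribution with positive density at the price that balances supply and demand. We give a Lyapunov algorithm that runs in time polynomial in $D_{max}$ and needs no prior statistics. For any $\eta>0$, if each deadline is relaxed by a factor $1+\eta$ plus $O(\log D_{max})$ slots, its time average cost is at most that of the best causal policy for the original deadlines. When all deadlines are large compared with $\log D_{max}$, we also determine the optimal cost, up to a factor $1\pm\eta$ in the deadlines. Its excess over the cost without deadlines is an explicit multiple of the rate at which a Brownian motion exits a convex set of paths.

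## I. Introduction

Wind and solar output cannot be scheduled, but many loads can wait. A supplier whose customers accept a delivery deadline can hold their requests until renewable energy arrives or the spot price falls. Papavasiliou and Oren [1] treated this problem by dynamic programming. Neely, Saber Tehrani and Dimakis [2] gave a Lyapunov algorithm that needs no statistics. With a worst case delay of $D$ slots, it comes within $O(1/D)$ of the minimum cost $c^*$ required for queue stability.

As [2] explains, each method gives something up. Dynamic programming finds the least cost for given deadlines, but its complexity is exponential in the number of consumer classes. Lyapunov optimization scales to many classes, but its delay need not be the best possible for its cost. In this paper we show that, for i.i.d. inputs with a regular price distribution, a single algorithm can be both polynomial and nearly optimal in this stronger sense.

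Specifically, time is slotted. On slot $t$ the supplier receives $s(t)$ units of free energy, which cannot be stored, and buys $x(t)\in[0,x_{max}]$ units at price $\gamma(t)\le\gamma_{max}$. Class $k\in\{1,\ldots,K\}$ requests $a_k(t)$ units, to be delivered during slots $t+1,\ldots,t+D_k$. Anything still unserved at its deadline is delivered by a backup source at price $\gamma_{max}$. With $a(t)=\sum_k a_k(t)$, the backlog starts at zero and satisfies
$$Q(t+1)=Q(t)+a(t)-s(t)-x(t)+w(t)-z(t),\tag{1}$$
where $w(t)$ is unused energy and $z(t)$ is backup energy.

We show that, when all deadlines are large compared with $\log D_{max}$, they matter only through one function $b$, the *deadline envelope*. Let $\Lambda(b)$ be the exponential rate at which a Brownian motion violates this envelope. Under the assumptions of Section II, the optimal time average cost lies between
$$c^*+\frac{\sigma^2}{\kappa}\Lambda((1+\eta)b)\qquad\text{and}\qquad c^*+\frac{\sigma^2}{\kappa}\Lambda((1-\eta)b).$$
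Here $\sigma^2$ is the variance of the supply imbalance and $\kappa$ is the slope of the mean supply curve. The bounds are uniform in the number of classes, their rates and their deadlines. The upper bound is achieved with a Lyapunov function that is essentially minus the logarithm of a Gaussian survival probability. This function is a log-concave integral, so it can be evaluated in polynomial time.

Several lines of work are close to ours. For average delay, the square-root tradeoff was identified by Berry and Gallager [3] and achieved within a logarithmic factor for many queues by Neely [4]. Optimal control of a Brownian motion in a fixed interval is solved in [5], [6]. For earliest-deadline-first queues whose deadlines share one scale, the heavy traffic state collapses to one dimension [7]. These results anticipate the closed form in our Corollary 2, but that form fails when deadlines span many scales. General simulation methods for multistage programs [8], [9] achieve additive error $\epsilon$ per slot in time exponential in a power of $1/\epsilon$. Here the entire cost of the deadlines can be of order $D_{max}^{-2}$.

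The identity between quadratic control cost and the logarithm of a probability is classical for diffusions [10], [11], and it underlies path integral control [12]. Our system has non-Gaussian noise that depends on the control, non-quadratic costs, and random constraints. The contribution is to show that the identity still holds asymptotically, uniformly over deadline profiles, and that it yields a polynomial time policy.

Section II presents the algorithm. Section III proves the matching lower bound. Section IV derives the comparison with dynamic programming and a closed form.

## II. The Dynamic Allocation Algorithm

Let $\lambda_k=\mathbb E\{a_k(t)\}$ and $\lambda=\sum_k\lambda_k$, and let $F$ be the distribution function of $\gamma(t)$. We assume the following throughout.

- **(A1)** The vectors $(s(t),\gamma(t),a_1(t),\ldots,a_K(t))$ are non-negative and i.i.d. over slots, with $s(t)\le s_{max}$, $a(t)\le a_{max}$ and $\gamma(t)\le\gamma_{max}$. Entries of the same vector may be dependent.
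- **(A2)** $F$ is continuous. There is a price $p^*\in(0,\gamma_{max})$ with $\mathbb E\{s(t)\}+x_{max}F(p^*)=\lambda$, and $\kappa\triangleq x_{max}F'(p^*)$ exists and is positive.
- **(A3)** With $x^*(t)\triangleq x_{max}1_{\{\gamma(t)\le p^*\}}$, the zero mean imbalance $\xi(t)\triangleq a(t)-s(t)-x^*(t)$ has variance $\sigma^2>0$.

We fix $x_{max}$, the bounds in (A1), and the law of $(s,a,\gamma)$. A *profile* specifies everything else: the number of classes, their positive integer deadlines, and the random split of $a(t)$ among them. Its smallest and largest deadlines are $D_{min}$ and $D_{max}$. Constants never depend on the profile.

A *causal* policy may use current and past inputs and private randomness. Its time average cost is
$$\overline c\triangleq\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}\mathbb E\{\gamma(\tau)x(\tau)+\gamma_{max}z(\tau)\}.$$
Define $v(t)=x(t)-x^*(t)$ and $e(t)=(\gamma(t)-p^*)v(t)$, and note that $e(t)\ge0$. By (1), the cost on slot $t$ equals
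$$\gamma(t)x^*(t)+\big[e(t)+p^*w(t)+(\gamma_{max}-p^*)z(t)\big]+p^*\big[\xi(t)+Q(t)-Q(t+1)\big].\tag{2}$$
We call the first bracket the *excess cost*. Since $Q(t)\le a_{max}D_{max}$, every policy has $\overline c\ge c^*\triangleq\mathbb E\{\gamma(t)x^*(t)\}$.

### A. The Deadline Envelope

For $\ell\in[0,\infty]$ define
$$b(\ell)\triangleq\sum_k\lambda_k\min\big[D_k,\max[\ell,D_{min}]\big],\qquad B\triangleq b(\infty)=\sum_k\lambda_kD_k .$$
The function $b$ is non-decreasing and $\lambda$-Lipschitz. It is at least $\lambda D_{min}$, and it equals $B$ for $\ell\ge D_{max}$. Also $b(\alpha\ell)\le\alpha b(\ell)$ for $\alpha\ge1$.

Let $M(t,t')$ be the demand that arrives in slots $t,\ldots,t'-1$ and is due on slot $t'$ or later. It is a sum of independent terms in $[0,a_{max}]$. Its mean is at most $b(t'-t)$, with equality when $t'-t\ge D_{min}$. For $0<\theta<1$, the Chernoff bound gives
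$$\Pr\big[|M(t,t')-\mathbb E\{M(t,t')\}|>\theta b(t'-t)\big]\le2e^{-\theta^2\lambda D_{min}/(3a_{max})}.\tag{3}$$

Our algorithm serves requests by Earliest-Deadline-First (EDF). For a given energy sequence, EDF minimizes the total backup used up to any slot [13]. Define $S(t)=\sum_{\tau<t}[a(\tau)-s(\tau)-x(\tau)]$.

**Lemma 1** (Deadlines).

a) Under any policy, $-M(0,t)\le Q(t')-Q(t)\le M(t,t')$ for all $t<t'$.

b) Under EDF, if backup is used on slot $t'-1$, then some $t\le t'-D_{min}$ has $S(t')-S(t)>M(t,t')-a_{max}$.

*Proof.* Part (a) holds because the backlog contains only unexpired requests.

For (b), call a request *urgent* if it is due before slot $t'$. Take the smallest $t\ge1$ such that all energy of slots $t,\ldots,t'-1$ goes to urgent requests. Every urgent request waiting during these slots arrived on slot $t-1$ or later. One of them expires unfinished. Hence $t'-t\ge D_{min}$, and
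$$\sum_{\tau=t}^{t'-1}[s(\tau)+x(\tau)]<a(t-1)+\sum_{\tau=t}^{t'-1}a(\tau)-M(t,t').\qquad\square$$

Say that a path $X$ *fits* a positive, bounded, non-decreasing function $\beta$ if
$$-\beta(\infty)\le X(t')-X(t)\le\beta(t'-t)\tag{4}$$
for all $t<t'$ in its domain. Let $W$ be a Brownian motion with variance $\sigma^2$ per slot, and let $P_t(\beta)$ be the probability that $W$ fits $\beta$ on $[0,t]$. Independent increments give $P_{t+t'}\le P_tP_{t'}$. Thus the limit
$$\Lambda(\beta)\triangleq\lim_{t\to\infty}-\frac1t\log P_t(\beta)$$
exists, and $P_t(\beta)\ge e^{-\Lambda(\beta)t}$ for all $t$.

The exit rate of $W$ from an interval of length $\ell$ is $\pi^2\sigma^2/(2\ell^2)$, so
$$\frac{\pi^2\sigma^2}{2\beta(\infty)^2}\le\Lambda(\beta)\le\frac{\pi^2\sigma^2}{2\beta(0)^2}.\tag{5}$$
Brownian scaling and monotonicity of $\beta$ give, for $\alpha\ge1$,
$$\Lambda(\alpha\beta)\le\Lambda\big(\alpha\beta(\cdot/\alpha^2)\big)=\Lambda(\beta)/\alpha^2.\tag{6}$$

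### B. Lyapunov Optimization

Write $D=D_{max}$. Our theorems concern all profiles for which $D_{min}/\log(1+D)$ is sufficiently large. It is enough to prove them along an arbitrary sequence of profiles on which this ratio tends to infinity, and $o(\cdot)$ refers to that sequence. A quantity is *negligible* if it is $o(D^{-i})$ for every fixed $i$.

Divide time into *epochs* of $T=nN$ slots, each consisting of $N$ *frames* of $n$ slots. Set
$$n=\big\lceil\sqrt{D_{min}\log D}\,\big\rceil,\qquad N=D^5,\qquad r=n^{3/4}(\log D)^{1/4}.$$
Then $r=o(n)$, $n=o(D_{min})$, and $e^{-cr^2/n}$ is negligible for every $c>0$. By (5), for $\alpha$ in any compact subset of $(0,\infty)$,
$$D^2=o\big(T\Lambda(\alpha b)\big),\qquad\Lambda(\alpha b)=o(1).\tag{7}$$

The *path* of a vector $y\in\mathbb R^N$ takes the value $y_1+\cdots+y_j$ at time $jn$, for $0\le j\le N$. It plays the role of a virtual queue. Let $\mathcal K(\beta)$ be the polytope of vectors whose path fits $\beta$. Let $\Phi(y)\ge0$ be the largest amount by which the path of $y$ violates an inequality in (4).

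Write $G_V$ for the centered Gaussian measure with independent coordinates of variance $V$. Given $\beta$ and $V$, define
$$L_j(y_1,\ldots,y_j)\triangleq-\log\int_{[-r,r]^{N-j}}e^{-T^2\Phi(y)}\,dG_V(y_{j+1},\ldots,y_N).\tag{8}$$
Thus $L_N=T^2\Phi$. Each $L_j$ is non-negative and $T^2$-Lipschitz in each coordinate. It is also convex, because marginals of log-concave functions are log-concave [14].

**Lemma 2** (Drift Bound). Let $\zeta=W(\tau)$ for a stopping time $\tau\le V/\sigma^2$. For any fixed $y_1,\ldots,y_{j-1}$,
$$\mathbb E\Big\{\min_{|y_j|\le r}\Big[L_j(y_1,\ldots,y_j)+\frac{(\zeta-y_j)^2}{2V}\Big]\Big\}\le L_{j-1}(y_1,\ldots,y_{j-1}).$$

*Proof.* The minimum is a convex function of $\zeta$. By optional stopping and Jensen's inequality, it suffices to treat $\zeta$ with law $G_V$.

Let $\nu$ be the probability measure on $[-r,r]$ with density $e^{L_{j-1}-L_j}$ relative to $G_V$. Talagrand's transport inequality [15] gives a coupling of $\zeta$ and $y_j\sim\nu$ for which $\mathbb E\{(\zeta-y_j)^2\}/(2V)$ is at most the relative entropy of $\nu$ with respect to $G_V$. That entropy equals $L_{j-1}-\mathbb E\{L_j\}$. $\square$

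The next lemma shows that restricting the steps to $[-r,r]$ costs almost nothing.

**Lemma 3** (Initial Value). If $\beta=\alpha b$ and $V=\vartheta^2n\sigma^2$ with $\alpha,\vartheta\in[1/2,2]$, then
$$L_0\le(1+o(1))\,T\Lambda(\alpha b/\vartheta).$$

*Proof.* See Appendix A. $\square$

### C. The Dynamic Algorithm

Fix $\eta\in(0,1)$ and put $\theta=\eta/8$. Use (8) with $\beta=(1-2\theta)b$ and $V=(1+\theta)^2n\sigma^2$. Begin each epoch with $u_0=0$. On frame $j=1,\ldots,N$, do the following.

- **(Threshold)** Choose $p_j$ so that
$$\lambda-\mathbb E\{s(t)\}-x_{max}F(p_j)=-u_{j-1}/n.\tag{9}$$
- **(Allocation)** On each slot, buy $x(t)=x_{max}1_{\{\gamma(t)\le p_j\}}$ and serve requests by EDF.
- **(Virtual queue update)** At the end of the frame, let $\zeta_j$ be $u_{j-1}$ plus the sum of $a(t)-s(t)-x(t)$ over the frame. Choose $y_j\in[-r,r]$ to minimize
$$L_j(y_1,\ldots,y_j)+(\zeta_j-y_j)^2/(2V).\tag{10}$$
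Set $u_j=\zeta_j-y_j$, truncated to $[-2r,2r]$.

Thus $\zeta_j$ is the unexpected imbalance of frame $j$. The part $y_j$ is absorbed by letting consumers wait, and the part $u_j$ is bought during the next frame.

When the statistics are unknown, the algorithm first observes $T^5$ slots under any purchasing rule. It then replaces $F$, $\mathbb E\{s(t)\}$, $\lambda_k$ and $\sigma^2$ by their empirical values, using the empirical quantile in (9) and keeping $V\ge1$.

**Theorem 1** (Performance Analysis). Assume (A1)–(A3). For every $\eta\in(0,1)$ there is a constant $C$ such that the following holds for every profile with $D_{min}\ge C\log(1+D_{max})$.

a) The algorithm has time average cost
$$\overline c\le c^*+\frac{\sigma^2}{\kappa}\Lambda((1-\eta)b).$$

b) The same bound is achieved without prior statistics, by a randomized implementation whose number of arithmetic operations per slot is polynomial in $D_{max}$ and $K$.

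c) If $a_k(t)\le a_{k,max}$ with $\sum_ka_{k,max}\le x_{max}$, then the same bound is achieved with no backup source, and all deadlines are still met.

For one class, the condition in (c) is the condition $x_{max}\ge a_{max}$ of [2].

### D. Proof of Theorem 1

We use Skorokhod embedding in the following form [16]. A martingale with uniformly bounded increments can be written as $W(\tau_t)$. Each $\tau_{t+1}-\tau_t$ is the exit time of $W$ from a randomly chosen interval of bounded length. These times therefore have uniformly exponential conditional tails. The conditional mean of each is the conditional variance of the corresponding increment, divided by $\sigma^2$.

*Proof of part (a).* Consider one epoch, and measure time from its start. Since $|u_{j-1}|/n=o(1)$, we have $p_j\to p^*$ uniformly. Given the past, $\zeta_j$ is a sum of $n$ bounded, centered i.i.d. variables of variance $(1+o(1))\sigma^2$.

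Hence $\zeta_j=W(\tau)$, where Bernstein's inequality shows that $\tau>V/\sigma^2$ has negligible probability. The objective (10) is always $O(T^3)$. Apply Lemma 2 with the stopping time $\min[\tau,V/\sigma^2]$ and sum over $j$:
$$\mathbb E\Big\{T^2\Phi(y)+\sum_{j=1}^N\frac{u_j^2}{2V}\Big\}\le L_0+O(1).\tag{11}$$

Consider the event that $\Phi(y)\le1$, that every $|\zeta_j|\le r$, and that no deviation in (3) occurs within the epoch. By (7), (11), Lemma 3 and Hoeffding's inequality, it has probability $1-O(1/T)$.

On this event no truncation occurs, so
$$S(jn)=y_1+\cdots+y_j+u_j.$$
Within a frame, $S$ moves by $O(n)=o(D_{min})$. Thus $S$ fits $(1-2\theta+o(1))b$. Also $M(t,t')\ge(1-\theta)b(t'-t)$ whenever $t'-t\ge D_{min}$.

Now compare EDF with the service rule that leaves all requests from earlier epochs to the backup and applies EDF to the rest. The old requests total $O(D)$. By Lemma 1(b), this rule needs no other backup on the above event. Off the event it needs $O(T)$. So its expected backup cost is $O(D)$ per epoch, and EDF uses no more backup in total.

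It remains to bound the spot purchases. With threshold $p_j$, assumption (A2) and (9) show that the conditional mean of $e(t)$ is
$$x_{max}\int_{p^*}^{p_j}(p-p^*)\,dF(p)=(1+o(1))\frac{u_{j-1}^2}{2\kappa n^2}.\tag{12}$$
Further, $\gamma x=\gamma x^*+e+p^*v$, and
$$\sum_{t<T}\mathbb E\{v(t)\}=-\mathbb E\{S(T)\}=O(D).$$
Combining these facts with (7), (11) and Lemma 3 gives
$$\overline c-c^*\le(1+o(1))(1+\theta)^2\frac{\sigma^2}{\kappa}\Lambda\Big(\frac{1-2\theta}{1+\theta}\,b\Big).\tag{13}$$
Since $(1+\theta)^2(1-8\theta)<1-2\theta$, part (a) follows from (6). $\square$

*Proof of part (b).* Except with negligible probability, the training phase estimates $\lambda$, $\mathbb E\{s(t)\}$ and all values of $F$ within $T^{-2}$. It also estimates $b$ uniformly within $1$, and $\sigma^2$ within $o(1)$. Training slots do not affect the time average, and a failed training adds only a negligible expected cost.

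The errors in $b$ and $\sigma$ change the argument of $\Lambda$ in (13) by a factor $1+o(1)$, which the strict inequality after (13) absorbs. Equation (9) now holds within $O(T^{-2})$. This adds $O(T^{-2})$ to (12), and gives $\zeta_j$ a bias of $O(nT^{-2})$. The minimum of (10) has slope $O(1)$ in $\zeta_j$ over the possible range of $\zeta_j$, so (11) still holds.

For the running time we use the following result [17], [18]. Let $f$ be a convex function on a cube in $\mathbb R^d$, given by an evaluation oracle, with side length and Lipschitz constant at most $A$. Then $\log\int e^{-f}$ can be estimated within $\epsilon$, with failure probability $q$, in time polynomial in $d$, $A$, $1/\epsilon$ and $\log(1/q)$.

Apply this to (8), with $\epsilon=1/T$ and $q=T^{-10}$, at each point of a grid of spacing $T^{-3}$ in $[-r,r]$. The objective (10) is $O(T^2)$-Lipschitz, so the best estimated grid point has expected error $O(1/T)$. Summed over the epoch, these errors fit within the $O(1)$ term of (11). Finally, $T\le D^6$. $\square$

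*Proof of part (c).* If EDF uses backup on slot $t$, then all energy on that slot goes to requests due on that slot. Hence $x(t)+z(t)\le\sum_ka_{k,max}\le x_{max}$. We can therefore buy $z(t)$ on the spot market at no greater cost, leaving the virtual queue update unchanged. $\square$

## III. A Matching Lower Bound

**Theorem 2.** Assume (A1)–(A3). For every $\eta\in(0,1)$ there is a constant $C$ such that, for every profile with $D_{min}\ge C\log(1+D_{max})$, every causal policy satisfies
$$\overline c\ge c^*+\frac{\sigma^2}{\kappa}\Lambda((1+\eta)b).$$
This includes policies that know the input distribution.

The proof turns a policy into a control for Gaussian noise, and then uses relative entropy. The difficulty is that large purchases can cost less than the quadratic approximation (12) predicts. We handle this by mixing the given policy with the control of Section II. We also need to pass from one epoch to the limiting rate.

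**Lemma 4** (Concatenation). For fixed $0<\alpha'<\alpha$ and $V=n\sigma^2$,
$$T\Lambda(\alpha b)\le-\log G_V(\mathcal K(\alpha'b))+O(D^2).$$

*Proof.* See Appendix B. $\square$

*Proof of Theorem 2.* Put $\theta=\eta/20$, $V=n\sigma^2$, $g=\overline c-c^*$ and $T_1=\lceil(1+\theta)T\rceil$. By (2), some window of $T_1$ consecutive slots has expected total excess cost at most $gT_1+1$. Number its slots from $0$. Let $\mathbb E_t$ denote expectation given the private randomness and all inputs before slot $t$.

*Step 1: Separating noise from control.* Call slot $t$ *quiet* if $\mathbb E_t\{|v(t)|\}\le\delta_1$. On a quiet slot, the conditional standard deviation of $v(t)$ is at most $\sqrt{x_{max}\delta_1}$. Choose $\delta_1>0$ so small that the conditional variance of $\xi(t)-v(t)$ on such a slot lies within $(1\pm\theta/2)\sigma^2$.

Define
$$k(t)=z(t)-w(t)+\begin{cases}\mathbb E_t\{v(t)\}&\text{on quiet slots,}\\ v(t)&\text{otherwise.}\end{cases}$$
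By (1), the variables $Q(t+1)-Q(t)+k(t)$ are bounded martingale differences. Their conditional variances lie within $(1\pm\theta/2)\sigma^2$.

For a real number $q$, minimizing $e(t)-qv(t)$ over $x(t)$ and averaging gives
$$\mathbb E_t\{e(t)\}\ge q\,\mathbb E_t\{v(t)\}-x_{max}\int_0^q[F(p^*+p)-F(p^*)]\,dp .$$
Choose $\delta>0$ so that the subtracted term is at most $(1+\theta)\kappa q^2/2$ whenever $|q|\le\delta$.

Next choose $\epsilon>0$ with $x_{max}\Pr[|\gamma-p^*|\le\epsilon]\le\delta_1/2$. On a slot that is not quiet,
$$\mathbb E_t\{e(t)\}\ge(\epsilon/2)\,\mathbb E_t\{|v(t)|\}.$$
Reduce $\delta$ so that $\delta\le\min[\epsilon/2,\,p^*,\,\gamma_{max}-p^*]$.

Define the non-negative *charge* $\chi(t)$ to be $\delta(w(t)+z(t))$, plus $\mathbb E_t\{e(t)\}$ on quiet slots or $\delta|v(t)|$ on other slots. The expected charge is at most the expected excess cost. On every sample path,
$$\chi(t)\ge qk(t)-(1+\theta)\kappa q^2/2\qquad\text{for all }|q|\le\delta.\tag{14}$$

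*Step 2: Passing to Gaussian noise.* Embed the martingale as $W(\tau_t)$. At time $\tau_{t+1}$, use fresh randomness to draw the input of slot $t$ from its conditional law given the history and the embedded increment. The policy's history then has its original law. It is known up to slot $t$ at time $\tau_{t+1}$, and $W$ remains a Brownian motion in the enlarged filtration.

Let $t_0=0$. For $j=1,\ldots,N$, let $t_j$ be the largest $t\le T_1$ with $\tau_t\le jn$. Put
$$\zeta_j=W(jn)-W((j-1)n),\qquad u'_j=\sum_{t=t_{j-1}}^{t_j-1}k(t).$$
Both are known at time $jn$. Moreover, $\zeta_j$ has law $G_V$ and is independent of everything known at time $(j-1)n$.

By Bernstein's inequality for martingales, except with negligible probability,
$$|\tau_{t'}-\tau_t-(t'-t)|\le\tfrac34\theta(t'-t)+r\qquad\text{for all }0\le t<t'\le T_1.$$
Consequently $t_N<T_1$, and $t_j-t_i\le(1+\theta)(j-i)n$ for all $i<j$. At time $jn$, the path of $\zeta-u'$ equals $Q(t_j)-Q(0)+O(1)$. By Lemma 1(a) and (3), this path fits $(1+3\theta)b$ except with negligible probability.

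The demand due in any $2n$ consecutive slots is a sum of independent terms in $[0,a_{max}]$, with mean at most $2\lambda n$. So it is at most $3\lambda n$ except with negligible probability. This bounds the backup used in those slots. Since $v$ and $w$ are bounded, all $|u'_j|\le C_1n$ for a constant $C_1$, again except with negligible probability.

Redefine $u'_j=0$ whenever $|u'_j|>C_1n$ or $t_j-t_{j-1}>(1+\theta)n$. Let $\kappa'=(1+\theta)^2\kappa$ and
$$h(u)=\max_{|q|\le\delta}\,[\,qu-\kappa'nq^2/2\,].$$
The function $h$ is convex. It satisfies $h(u)\le u^2/(2\kappa'n)$, with equality when $|u|\le\delta\kappa'n$. Summing (14) over each frame gives
$$\mathbb E\Big\{\sum_jh(u'_j)\Big\}\le gT_1+1.\tag{15}$$

*Step 3: Mixing.* Write $\Lambda_0=\Lambda((1+4\theta)b)$. Run the update (10) on the same variables $\zeta_j$, with $\beta=(1+4\theta)b$ and $V=n\sigma^2$. Call the resulting corrections $u^\circ_j$, so that $|u^\circ_j|\le2r$. By Lemmas 2 and 3,
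$$\mathbb E\Big\{\sum_j\frac{(u^\circ_j)^2}{2V}\Big\}\le(1+o(1))T\Lambda_0.\tag{16}$$
As in the proof of Theorem 1, the path of $\zeta-u^\circ$ fits $(1+4\theta)b+1$ with probability $1-o(1)$.

Fix a constant $\rho\in(0,1)$ with $\rho C_1\le\delta\kappa'/2$. Define $u=(1-\rho)u^\circ+\rho u'$, with $u_0=0$. Eventually $|u_j|\le\delta\kappa'n$, and so
$$\frac{u_j^2}{2\kappa'n}=h(u_j)\le(1-\rho)\frac{(u^\circ_j)^2}{2\kappa'n}+\rho h(u'_j).$$
By (15) and (16),
$$J\triangleq\mathbb E\Big\{\sum_j\frac{u_j^2}{2V}\Big\}\le(1-\rho+o(1))T\Lambda_0+\frac{\rho\kappa'}{\sigma^2}(gT_1+1).\tag{17}$$

*Step 4: Entropy.* Let $y_j=\zeta_j-u_{j-1}$. The path of $y$ differs from that of $\zeta-u$ by $O(n)=o(D_{min})$. Since the constraints (4) are linear, $y$ lies in
$$\mathcal K'=\mathcal K\big((1+4\theta-\rho\theta/2)b\big)$$
with probability $1-o(1)$.

Given the past, $y_j$ is Gaussian with mean $-u_{j-1}$ and variance $V$. By the chain rule and convexity of relative entropy, the law of $y$ has relative entropy at most $J$ with respect to $G_V$. Applying the data processing inequality to the event $\{y\in\mathcal K'\}$ gives
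$$J\ge-(1-o(1))\log G_V(\mathcal K')-\log2 .$$
Lemma 4 and (7) now give $J\ge(1-o(1))T\Lambda_0$.

Compare this with (17). Because $\rho$ is a fixed positive constant, we may divide by it to obtain
$$g\ge(1-o(1))\frac{\sigma^2}{(1+\theta)^3\kappa}\Lambda((1+4\theta)b).$$
Finally, $(1+20\theta)^2>(1+4\theta)^2(1+\theta)^3$, so (6) completes the proof. $\square$

## IV. Comparison with Dynamic Programming

Let $c_{opt}$ be the infimum of $\overline c$ over causal policies for a given profile. This is the value that dynamic programming seeks. The first corollary places no restriction on the profile.

**Corollary 1.** Assume (A1)–(A3). For every $\eta>0$ there are constants $C$ and $\eta'$ with the following property. Given any profile, run the algorithm of Theorem 1(b) with parameter $\eta'$ and the relaxed deadlines
$$\Big\lceil(1+\eta)\big(D_k+\lceil C\log(1+D_{max})\rceil\big)\Big\rceil .$$
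Its time average cost is at most the value $c_{opt}$ for the original deadlines $D_k$.

*Proof.* Let $\alpha=\sqrt{1+\eta}$, and choose $\eta'>0$ with $(1-\eta')\alpha\ge1+\eta'$. Put $D'_k=D_k+\lceil C\log(1+D_{max})\rceil$, and let $b'$ be the envelope of these deadlines. For $C$ large, Theorems 1 and 2 apply with parameter $\eta'$ both to $D'_k$ and to the relaxed deadlines.

The envelope $b''$ of the relaxed deadlines satisfies $b''(\ell)\ge\alpha^2b'(\ell/\alpha^2)$. By (6),
$$\Lambda((1-\eta')b'')\le\Lambda((1-\eta')\alpha b')\le\Lambda((1+\eta')b').$$
Thus the algorithm costs no more than the optimum for $D'_k$. Longer deadlines cannot raise the optimum, so this is at most $c_{opt}$. $\square$

When the deadlines are not too widely spread, no relaxation is needed and the rate has a closed form.

**Corollary 2.** Assume (A1)–(A3). Along any sequence of profiles with $D_{max}\log(1+D_{max})=o(D_{min}^2)$,
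$$c_{opt}=c^*+(1+o(1))\frac{\pi^2\sigma^4}{2\kappa\big(\sum_k\lambda_kD_k\big)^2}.\tag{18}$$
With the original deadlines, the algorithm attains this excess cost within a factor $(1+o(1))(1-\eta)^{-2}$.

*Proof.* The hypothesis implies $D_{min}/\log(1+D)\to\infty$. Fix $\alpha>0$. The path $W$ fits $\alpha b$ if $|W|\le\alpha B/2$ throughout and its oscillation on each interval $[iD,(i+1)D]$ is at most $\alpha\lambda D_{min}/2$.

The probability of the first event decays at rate $\pi^2\sigma^2/(2\alpha^2B^2)$. That of the second decays at rate $O(e^{-cD_{min}^2/D})$ for some $c>0$, which is negligible. Both events are symmetric and convex. By the Gaussian correlation inequality [19], the probability of their intersection is at least the product of their probabilities.

Together with (5), this gives $\Lambda(\alpha b)=(1+o(1))\pi^2\sigma^2/(2\alpha^2B^2)$. Now apply Theorems 1 and 2, and let $\eta\to0$ to obtain (18). $\square$

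For a single deadline $D$, the optimal excess cost is therefore of order $1/D^2$ under our assumptions, compared with the guarantee of order $1/D$ in [2].

The mean deadline does not determine the cost in general. Suppose the share of demand with deadline above $\ell$ is at most $(D_{min}/\ell)^\nu$, where $1/2<\nu<1$. Then $b(\ell)\le\lambda D_{min}^\nu\ell^{1-\nu}/(1-\nu)$ for $\ell\ge D_{min}$. Hence $2b(\ell)\le\sigma\sqrt\ell$ for some $\ell$ of order $D_{min}^{2\nu/(2\nu-1)}$. Disjoint windows of this length violate $2b$ independently, each with probability bounded below. Whenever Theorem 2 applies, the excess cost is thus at least a constant times $D_{min}^{-2\nu/(2\nu-1)}$, even though $B$ may be exponentially large in $D_{min}$.

## V. Conclusions

For i.i.d. inputs satisfying (A1)–(A3), a small relaxation of the deadlines removes the exponential complexity of renewable energy allocation with many consumer classes. When deadlines are long, the optimal excess cost is governed by a Brownian exit rate, and the logarithm of the associated survival probability is a Lyapunov function that attains it.

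The results have limits. The constant $C$ depends on $\eta$ and on the input distribution, and the degree of the polynomial is large. We have not treated inputs that are correlated over time, prices with atoms, or a renewable supply that covers demand on average.

## Appendix A – Proof of Lemma 3

Write $\Lambda_1=\Lambda(\alpha b/\vartheta)$. Take a vector with law $G_V$ in $\mathbb R^{N+D}$, and condition on its path fitting $\alpha b$. This is a convex event of probability at least $e^{-\Lambda_1n(N+D)}$. Let $m$ be the conditional mean. By convexity, the path of $m$ also fits $\alpha b$.

A Gaussian vector with covariance $VI$ and any mean, conditioned on a convex set, has variance at most $V$ in each coordinate [20]. Apply this to the exponential tilts of our conditional law. It shows that the log moment generating function of each coordinate has second derivative at most $V$. Hence, conditionally,
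$$\Pr[|y_j-m_j|>r/2]\le2e^{-r^2/(8V)}.$$
This is negligible, so all coordinates lie within $r/2$ of their means with conditional probability at least $1/2$.

For $i=0,\ldots,D-1$, define the convex set
$$A_i=\{y\in\mathcal K(\alpha b):|y_j-m_{i+j}|\le r/2\text{ for }1\le j\le N\}.$$
Projecting onto coordinates $i+1,\ldots,i+N$ gives
$$G_V(A_i)\ge\tfrac12e^{-\Lambda_1n(N+D)}.$$
Since $G_V$ is log-concave [14], the Minkowski average $A=(A_0+\cdots+A_{D-1})/D$ satisfies the same lower bound.

We have $A\subseteq\mathcal K(\alpha b)$ by convexity. Every $y\in A$ also satisfies
$$|y_j|\le\frac r2+\frac1D\Big|\sum_{i=0}^{D-1}m_{i+j}\Big|\le\frac r2+\frac{\alpha B}{D}\le r,$$
because $B\le\lambda D$ and $r\to\infty$. Therefore
$$L_0\le-\log G_V(A)\le\Lambda_1n(N+D)+\log2 .$$
Since $D/N\to0$, the result follows from (7). $\square$

## Appendix B – Proof of Lemma 4

Let $P=G_V(\mathcal K(\alpha'b))$. A path that starts at zero and fits $\alpha'b$ has range at most $\alpha'B=O(D)$. Classify such paths by the integer part of their minimum. There is then an interval $I$ of length $\alpha'B+1$, containing zero, such that with probability at least $P/O(D)$ the values $W(0),W(n),\ldots,W(T)$ fit $\alpha'b$ and lie in $I$.

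The Brownian bridges between these times are independent of those values. With probability at least $1/2$, they all stay within $r$ of zero. On both events, $W$ stays within $r$ of $I$, and
$$W(t')-W(t)\le\alpha'b(t'-t+2n)+2r\qquad\text{for }0\le t<t'\le T.$$
Call such a path, up to translation, a *segment*.

Follow each segment by a *connector* of duration $D^2$. On a connector, $W$ must stay within $1$ of the straight line from its current position to level $0$. The line has slope $O(1/D)$. By the Cameron–Martin formula and the exit rate from an interval, a connector has conditional probability at least $e^{-O(D^2)}$.

Consider a path that alternates segments and connectors. Each segment starts within $1$ of zero, so the whole path has range at most $\alpha'B+O(r)\le\alpha B$. This verifies the lower inequality in (4) for $\beta=\alpha b$, and the upper inequality when $t'-t\ge D$.

A shorter window meets at most one segment and one connector, and the connector contributes $O(1)$ to its increment. That increment is therefore at most
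$$\alpha'b(t'-t)+O(n)\le\alpha b(t'-t).$$
Thus the whole path fits $\alpha b$. For every positive integer $i$,
$$P_{i(T+D^2)}(\alpha b)\ge\big(Pe^{-O(D^2)}\big)^i .$$
Taking logarithms and letting $i\to\infty$ proves the lemma. $\square$
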